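\documentclass{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{result}{Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cs}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Almost Global Convergence of the PI Lagrangian Flow\\ under a Laplacian Constraint Qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the proportional-integral Lagrangian flow, that is, the continuous-time augmented Lagrangian method, for non-convex problems with a compact feasible set. Global analyses of control-based flows for non-convex problems assume that the constraint Jacobian has uniformly full rank on the whole space, which no compact manifold of positive dimension allows. We require full rank only near the feasible set. Elsewhere, the constraints must satisfy a growth condition, an identity on their Laplacian, and a related bound on their Jacobian. For every $C^2$ objective with Lipschitz gradient, we show that suitable fixed gains drive almost every initial condition to the set of KKT points, and to a single second-order point if the data are analytic. The result covers the Stiefel manifold of $N\times r$ matrices when $N>(r+1)(r+\sqrt r)$, and we extend it to any product of spheres of equal dimension. As a consequence, the flow solves the factorized Max-Cut relaxation for generic costs above the usual rank threshold, and a class of nondegenerate semidefinite programs in overparametrized form. A counterexample shows that the Laplacian identity cannot be dropped.
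\end{abstract}

\section{Introduction}\label{sec:intro}
Many non-convex problems are posed on compact manifolds. Unit-norm and orthogonality constraints appear in eigenvalue computation, in synchronization, and in the factorized form of semidefinite programs~\cite{bm03,bvb16}. Lagrangian flows handle such constraints in the ambient space, without projections or retractions. The basic one is the primal-dual gradient dynamics~\cite{ahu58}, which is globally exponentially stable for smooth strongly convex problems with independent affine constraints~\cite{qu19}.

In the control-based approach of~\cite{cmo}, the multipliers are the input of a plant whose output is the constraint violation. Feedback linearization (FL) and proportional-integral (PI) control then yield two different flows. The PI flow needs no matrix inversion. It coincides with the primal-dual flow of the augmented Lagrangian~\cite{platt87,ramirez25,centorrino26}.

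For non-convex problems, \cite{zhang25} proves global convergence of the FL flow to first-order points. Pirrera et al.~\cite{source} obtain global exponential convergence of both flows when the objective is strongly convex in a global chart of the feasible set. For equality constraints, both works assume that the Jacobian has uniformly full rank on the whole space. This forces the feasible set to be contractible (Proposition~\ref{prop:top}), so it excludes all the constraints mentioned above.

Other results stay away from the points where the rank drops. The non-convex guarantees in~\cite{ramirez25} are local. The fixed-penalty analyses in~\cite{xie21,necoara23} and the exact-penalty method in~\cite{goyens22} operate in a region where the Jacobian is regular; see also~\cite{liu26}. The landing flow~\cite{ablin22,gao22} converges from every full-rank matrix, but its vector field is designed for the Stiefel manifold and has no multiplier dynamics. The singular points are a real difficulty for the PI flow. Near them the plant loses control authority, the integrator winds up, and the resulting overshoot can carry the state to another singular point.

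We show that, for a class of compact constraint manifolds, the unmodified PI flow nevertheless converges from almost every initial condition. The gains do not depend on the initial point or on the initial multiplier, and no convexity is assumed. For objectives of class $C^2$ with Lipschitz gradient, the results are as follows.
\begin{itemize}
\item Theorem~\ref{th:main} gives almost global convergence to KKT points under Assumptions~\ref{ass:data}--\ref{ass:margin}, whose central condition concerns the Laplacian of the constraints. For analytic data, the limit is a single second-order point. The assumptions hold for sufficiently tall Stiefel manifolds, and for every closed connected hypersurface with a suitable defining function.
\item Theorem~\ref{th:spheres} gives the same conclusion for any number of spheres of any common dimension. Corollaries~\ref{cor:sdp} and~\ref{cor:maxcut} deduce convergence to \emph{global} minimizers for two families of factorized semidefinite programs.
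\item Theorem~\ref{th:counter} shows, in dimension one, that any violation of the Laplacian identity between two adjacent extrema of opposite sign can produce an open set of unbounded trajectories, whatever the gains.
\end{itemize}
To the best of our knowledge, these are the first almost global guarantees for this flow with general non-convex objectives on compact manifolds of positive dimension.

The proof rests on the observation that windup expands volume. We construct a finite measure that the flow expands everywhere outside a small set, and we show that this set lies in the region of attraction. The use of such densities is due to Rantzer~\cite{rantzer01}. The cancellation between the divergence and a Gaussian weight on the integrator is the one behind the Nos\'e--Hoover and configurational thermostats~\cite{hoover85,braga05}.

\subsubsection*{Outline}
Section~\ref{sec:ps} states the problem and the assumptions. Section~\ref{sec:local} analyzes the flow near the feasible set, and Section~\ref{sec:global} proves the main results. Section~\ref{sec:comments} discusses the role of the assumptions, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

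\subsubsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\norm{\cdot}_F$ for the Frobenius norm. Matrix spaces carry the Frobenius inner product. Given $h:\R^n\to\R^m$, $J(x)\in\R^{m\times n}$ is its Jacobian, $H\doteq JJ^\top$, and $\Delta h\in\R^m$ is the vector of the Laplacians of its components. ``Almost every'' refers to Lebesgue measure.

\section{Problem statement and Background}\label{sec:ps}
Given $f:\R^n\to\R$ of class $C^2$ and a smooth map $h:\R^n\to\R^m$, consider
\begin{equation}\label{eq:opt}
\min_{x\in\R^n} f(x)\qquad \text{s.t.}\quad h(x)=0,
\end{equation}
with nonempty feasible set $\Omega$. A pair $(x,\lambda)$ is a \emph{KKT pair} if $h(x)=0$ and $\nabla f(x)+J(x)^\top\lambda=0$. It is a \emph{second-order pair} if, in addition,
\[
\mathcal H\doteq\nabla^2f(x)+\sum_{l}\lambda_l\nabla^2h_l(x)
\]
is positive semidefinite on $\ker J(x)$. It is \emph{strict} if $\mathcal H$ is positive definite on $\ker J(x)$.

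The PI dynamics of~\cite{cmo,source} is
\begin{equation}\label{eq:pi}
\dot x=-\nabla f(x)-J(x)^\top\lambda,\qquad \dot z=h(x),\qquad \lambda\doteq k_ph(x)+k_iz .
\end{equation}
Its equilibria correspond to the KKT pairs. We consider positive gains in the range
\begin{equation}\label{eq:gains}
\kappa\le k_i\le k_p^2/\kappa ,
\end{equation}
where $\kappa\ge1$ will depend only on the problem data. An upper bound on $k_i$ of this form appears in~\cite{source}, and a lower bound appears in~\cite{cmo}. Note that~\eqref{eq:gains} implies $k_p\ge\kappa$.

The following classical argument shows why the rank assumption of~\cite{zhang25,source} must be abandoned; see~\cite{bcr26} for related results.

\begin{proposition}\label{prop:top}
If $H(x)\succeq\underline mI$ for some $\underline m>0$ and all $x\in\R^n$, then $\Omega$ is contractible. In particular, it is not compact when $n>m$.
\end{proposition}
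\begin{proof}
The solution of $\dot x=-J(x)^\top H(x)^{-1}h(x_0)$ with $x(0)=x_0$ has speed at most $\norm{h(x_0)}/\sqrt{\underline m}$, so it exists on $[0,1]$. It satisfies $h(x(t))=(1-t)h(x_0)$. This defines a deformation retraction of $\R^n$ onto $\Omega$. A closed manifold of positive dimension is not contractible, because its top homology group modulo $2$ is nonzero.
\end{proof}

We replace that assumption with the following three.

\begin{assumption}\label{ass:data}
There are constants $L,c_0,\delta>0$ such that $\norm{\nabla f(0)}\le L$ and, for all $x\in\R^n$,
\[
\norm{\nabla^2f(x)}\le L,\qquad \norm{x}\le c_0(1+\norm{h(x)}),
\]
and $J$ has full row rank on the compact set $\mathcal T\doteq\{x:\norm{h(x)}\le\delta\}$.
\end{assumption}

Since $\Omega$ is compact, any $C^2$ objective satisfies the conditions on $f$ after a cutoff outside a large ball. We normalize $f(0)=0$.

\begin{assumption}[Laplacian constraint qualification]\label{ass:lap}
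There are constants $\beta,c_1>0$ and a map $\psi:\R^n\to\R^n$ such that, for all $x\in\R^n$,
\begin{equation}\label{eq:lap}
\Delta h(x)+\beta h(x)=J(x)\psi(x),\qquad \norm{\psi(x)}\le c_1(1+\norm{h(x)}).
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:margin}
There are $\vartheta\in(0,1)$ and $\delta_1\in(0,\delta)$ such that $\norm{J(x)}_F^2\le\vartheta\beta\norm{h(x)}^2$ whenever $\norm{h(x)}\ge\delta_1$.
\end{assumption}

\begin{remark}
The equation in~\eqref{eq:lap} can be solved for $\psi$ wherever $J$ has full row rank. If $H\succeq\underline mI$ everywhere and $J$, $\Delta h$ are bounded, the conditions in Assumptions~\ref{ass:lap} and~\ref{ass:margin} hold for every large $\beta$. At a singular point, \eqref{eq:lap} requires that $\Delta(u^\top h)=-\beta u^\top h$ whenever $J^\top u=0$. For quadratic constraints $h_l(x)=x^\top A_lx-b_l$, the identity holds with $\psi=\beta x/2$ as soon as $2\tr A_l=\beta b_l$ for all $l$. This means that a positive multiple of the identity matrix is feasible for the semidefinite relaxation.
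\end{remark}

A constrained maximizer of $f$ is an equilibrium of~\eqref{eq:pi}, so some initial conditions must be excluded. We use the following notion.

\begin{definition}\label{def:ag}
The dynamics~\eqref{eq:pi} \emph{converges almost globally} if all its solutions exist for $t\ge0$ and, for almost every $(x(0),z(0))\in\R^{n+m}$:
\begin{enumerate}
\item[(i)] the solution is bounded, and $(x(t),\lambda(t))$ approaches the set of KKT pairs;
\item[(ii)] if $f$ and $h$ are real analytic, or if there are finitely many KKT pairs, then $(x(t),\lambda(t))$ converges to a single second-order pair;
\item[(iii)] if the solution converges to a strict pair, it does so exponentially fast.
\end{enumerate}
\end{definition}

The constants in (iii) may depend on the trajectory.

\section{Stability analysis near the constraint manifold}\label{sec:local}
This section identifies a set of states from which the flow converges. The Lyapunov function is a variant of the exact penalty functions of Fletcher~\cite{fletcher70} and of Di Pillo and Grippo~\cite{dipillo79}.

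\begin{lemma}[Capture set]\label{lem:capture}
Let Assumption~\ref{ass:data} hold and let $\delta_1\in(0,\delta)$. There are $\eta\in(0,1]$ and $\kappa_0$, depending only on $h$, $L$, $\delta$ and $\delta_1$, with the following property. If~\eqref{eq:gains} holds with $\kappa\ge\kappa_0$, every solution that meets
\[
\Cs\doteq\{(x,z):\ \norm{h(x)}\le\delta_1,\ \norm{\lambda}\le\eta k_p\}
\]
satisfies (i) and (iii) of Definition~\ref{def:ag}. Under either hypothesis of (ii), it converges to a single KKT pair.
\end{lemma}

\begin{proof}
On $\mathcal T$ we have $H\succeq\underline mI$ for some $\underline m>0$. The function $\varphi\doteq-H^{-1}J\nabla f$ is $C^1$ near $\mathcal T$. There is a constant $\ell$, depending on $f$ only through $L$, that bounds $\varphi$, its Jacobian, and $f+\varphi^\top h$ on $\mathcal T$. Along a solution with $x\in\mathcal T$, define
\[
y\doteq h(x),\quad g\doteq\nabla f+J^\top\varphi,\quad e\doteq\lambda-\varphi,\quad d\doteq\tfrac{d}{dt}\varphi(x),\quad u\doteq k_iy-d .
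\]
Since $Jg=0$, we have
\[
\dot x=-g-J^\top e,\qquad \dot y=-He,\qquad \dot e=-k_pHe+u,
\]
together with $\norm{\dot x}^2=\norm g^2+e^\top He$ and $\norm d\le\ell\norm{\dot x}$.

Choose $\alpha\ge1$ large, and then $\eta\in(0,1]$ small, so that
\begin{equation}\label{eq:alpha}
4\alpha\eta^2+(\delta_1+2\eta)^2<\frac{\alpha}{1+\alpha}\,\delta^2 .
\end{equation}
Consider
\[
V\doteq f+\varphi^\top y+\frac1{2k_p}\left(\alpha\norm e^2+\norm{e-k_py}^2\right).
\]
Its derivative is
\[
\dot V=-\norm g^2-\alpha e^\top He+y^\top(d-u)+\frac{\alpha+1}{k_p}e^\top u .
\]
Because $y=(u+d)/k_i$, we have $y^\top(d-u)=(\norm d^2-\norm u^2)/k_i$. Young's inequality and $\underline m\norm e^2\le\norm{\dot x}^2$ then give
\begin{equation}\label{eq:Vdot}
\dot V\le-\left(1-\frac{\ell^2}{k_i}-\frac{(\alpha+1)^2k_i}{2\underline mk_p^2}\right)\norm{\dot x}^2-\frac{\norm u^2}{2k_i}
\le-\frac12\norm{\dot x}^2-\frac{\norm u^2}{2k_i},
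\end{equation}
where the last step holds for large $\kappa$.

If $\kappa\ge\ell/\eta$, then $\norm e\le2\eta k_p$ on $\Cs$. Hence
\[
V\le\ell+\frac{k_p}2\left(4\alpha\eta^2+(\delta_1+2\eta)^2\right)\quad\text{on }\Cs .
\]
Minimizing over $e$ shows that $V\ge-\ell+\frac{k_p}2\frac{\alpha}{1+\alpha}\delta^2$ where $\norm y=\delta$. By~\eqref{eq:alpha}, this exceeds the previous bound for large $\kappa$. A solution that meets $\Cs$ therefore keeps $x\in\mathcal T$ afterwards. The bound on $V$ also bounds $e$, and hence $z$.

Let $\zeta\doteq(x,z)$. We have $k_i\norm y\le\norm u+\ell\norm{\dot x}$, and $\nabla V$ is a linear combination of $g$, $y$ and $e$ with bounded matrix coefficients. Thus there are gain-dependent constants $c,C>0$ such that
\begin{equation}\label{eq:gradlike}
\dot V\le-c\norm{\dot\zeta}^2,\qquad \norm{\nabla V}\le C\norm{\dot\zeta}.
\end{equation}
LaSalle's principle gives (i). Let $V_\infty$ be the limit of $V$ along the solution.

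If there are finitely many KKT pairs, the connected limit set is a point. If the data are analytic, so is $V$. The {\L}ojasiewicz inequality~\cite{loj63} then gives $|V-V_\infty|^{\theta}\le C'\norm{\nabla V}$ near a limit point, for some $\theta\in(0,1)$. By~\eqref{eq:gradlike}, $-\frac{d}{dt}(V-V_\infty)^{1-\theta}\ge c'\norm{\dot\zeta}$ there, unless the solution is stationary. A solution that passes close enough to the limit point, at a late enough time, cannot leave this neighborhood. It has finite length and converges.

Finally, let the limit $\zeta^\star$ be strict. The Jacobian of~\eqref{eq:pi} is nonsingular at $\zeta^\star$, so $\norm{\dot\zeta}$ is comparable to $\norm{\zeta-\zeta^\star}$ nearby. By~\eqref{eq:gradlike}, $V-V_\infty=O(\norm{\zeta-\zeta^\star}^2)$, and so $V-V_\infty$ decays exponentially. Since $\int_t^{t+1}\norm{\dot\zeta}\le\sqrt{(V(t)-V_\infty)/c}$, (iii) follows.
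\end{proof}

To exclude saddle points, we use the center-stable manifold theorem, as in~\cite{lee19}.

\begin{result}[{\cite[Theorem III.7]{shub87}}]\label{res:cs}
Let $\zeta^\star$ be a fixed point of a $C^1$ local diffeomorphism whose differential at $\zeta^\star$ has an eigenvalue of modulus greater than one. Then $\zeta^\star$ has a neighborhood such that the points whose forward orbit stays in it lie in an embedded $C^1$ disc of positive codimension.
\end{result}

\begin{lemma}[Saddle points]\label{lem:saddle}
Let $k_p,k_i>0$, and suppose that all solutions of~\eqref{eq:pi} exist for $t\ge0$. The initial conditions whose solutions converge to a KKT pair that is not second-order form a null set.
\end{lemma}

\begin{proof}
A number $s>0$ is an eigenvalue of the linearization at a KKT pair if the symmetric matrix
\[
sI+\mathcal H+(k_p+k_i/s)J^\top J
\]
is singular. This matrix is positive definite for large $s$. If the pair is not second-order, testing on a vector of $\ker J$ shows that the matrix has a negative eigenvalue for small $s$. It is therefore singular for some $s>0$, and Result~\ref{res:cs} applies to the time-one map.

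Countably many of the resulting neighborhoods cover all such equilibria. The initial conditions in question thus lie in countably many preimages of null sets under iterates of the time-one map. These iterates are $C^1$ local diffeomorphisms, so the preimages are null.
\end{proof}

\section{Global stability analysis of PI dynamics}\label{sec:global}
It remains to show that almost every solution meets $\Cs$. We introduce the time $\tau\doteq k_pt$ and the quantities
\[
v\doteq\frac{k_i}{k_p}z,\qquad \mu\doteq h+v=\frac{\lambda}{k_p},\qquad j\doteq J^\top\mu,\qquad \varepsilon\doteq\frac1{k_p},\qquad \nu\doteq\frac{k_i}{k_p^2}.
\]
Then~\eqref{eq:pi} is the flow of the vector field $F=(F_x,F_v)$ given by
\begin{equation}\label{eq:scaled}
\frac{dx}{d\tau}=F_x\doteq-\varepsilon\nabla f-j,\qquad \frac{dv}{d\tau}=F_v\doteq\nu h .
\end{equation}
In these variables $\Cs=\{\norm h\le\delta_1,\ \norm\mu\le\eta\}$, and~\eqref{eq:gains} gives
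\begin{equation}\label{eq:small}
\max\{\varepsilon,\ \nu,\ \varepsilon^2/\nu\}\le1/\kappa .
\end{equation}
For a $C^1$ function $U(x,v)$, define
\[
\D[U]\doteq\dive F-\nabla U^\top F .
\]
This is the rate at which the flow expands the measure with density $e^{-U}$. The next lemma is a form of Rantzer's criterion~\cite{rantzer01}.

\begin{lemma}[Volume criterion]\label{lem:volume}
Suppose that $F$ is forward complete, that $e^{-U}$ is integrable, and that $\D[U]\ge c>0$ outside $\Cs$. Let $E_\tau$ be the set of initial conditions whose solutions avoid $\Cs$ on $[0,\tau]$. Then
\begin{equation}\label{eq:tail}
\int_{E_\tau}e^{-U}\le e^{-c\tau}\int_{\R^{n+m}}e^{-U}.
\end{equation}
In particular, almost every solution meets $\Cs$.
\end{lemma}

\begin{proof}
The flow map $\phi_\tau$ is injective and $C^1$. A change of variables and Liouville's formula give
\[
\int_{\R^{n+m}}e^{-U}\ge\int_{\phi_\tau(E_\tau)}e^{-U}
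=\int_{E_\tau}e^{-U}\exp\Big(\int_0^\tau\D[U]\circ\phi_s\,ds\Big)\ge e^{c\tau}\int_{E_\tau}e^{-U}.
\]
The last claim follows by letting $\tau\to\infty$.
\end{proof}

The divergence of $F$ contains a term that is linear in $v$, is unbounded, and has no definite sign. Assumption~\ref{ass:lap} allows us to cancel it with a density that remains positive and $C^1$ across the singular points of $h$.

\begin{lemma}[An expanding density]\label{lem:density}
Let Assumptions~\ref{ass:data} and~\ref{ass:lap} hold, fix $\gamma\in(0,1)$, and define
\begin{equation}\label{eq:U}
U\doteq\frac\beta\nu\left(\frac{1-\gamma}2\norm v^2+\frac\gamma2\norm\mu^2+\gamma\varepsilon f\right).
\end{equation}
There are constants $C$ and $\kappa_1$, which depend on $f$ only through $L$, such that the following holds under~\eqref{eq:gains} with $\kappa\ge\kappa_1$. The field $F$ is forward complete, $U$ grows at least quadratically in $(x,v)$, and
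\begin{equation}\label{eq:key}
\D[U]\ge(1-\gamma)\beta\norm h^2-\norm J_F^2+\frac{\gamma\beta\kappa}4\norm j^2-\frac C\kappa\left(1+\norm h^2\right).
\end{equation}
\end{lemma}

\begin{proof}
By the two assumptions, there is a constant $C_0$ such that
\begin{equation}\label{eq:growth}
|f|+\norm{\nabla f}^2+|\Delta f|+\norm\psi^2\le C_0(1+\norm h^2).
\end{equation}
The first two terms in~\eqref{eq:U} form a positive definite quadratic form in $(v,h)$. Hence there is $c>0$ such that, for large $\kappa$,
\[
\frac\nu\beta U+1\ge c\left(\norm v^2+\norm h^2\right).
\]
Since $\norm x\le c_0(1+\norm h)$, the growth claim follows. Along~\eqref{eq:scaled} we have $d\mu/d\tau=JF_x+\nu h$, and therefore
\begin{equation}\label{eq:Udot}
\nabla U^\top F=\beta v^\top h+\gamma\beta\norm h^2-\frac{\gamma\beta}\nu\norm{F_x}^2 .
\end{equation}
The right-hand side is at most a constant times $\nu U/\beta+1$. By Gronwall's inequality, $U$ is bounded on bounded time intervals, so $F$ is forward complete.

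Next, $F_v$ does not depend on $v$. Using~\eqref{eq:lap},
\[
\dive F=-\varepsilon\Delta f-\norm J_F^2-\mu^\top\Delta h
=-\varepsilon\Delta f-\norm J_F^2+\beta\norm h^2+\beta v^\top h-\psi^\top j .
\]
When we subtract~\eqref{eq:Udot}, the terms $\beta v^\top h$ cancel, and we obtain
\[
\D[U]=(1-\gamma)\beta\norm h^2-\norm J_F^2+\frac{\gamma\beta}\nu\norm{F_x}^2-\psi^\top j-\varepsilon\Delta f .
\]
Finally,
\[
\norm{F_x}^2\ge\frac12\norm j^2-\varepsilon^2\norm{\nabla f}^2,\qquad
\psi^\top j\le\frac{\gamma\beta}{4\nu}\norm j^2+\frac{\nu}{\gamma\beta}\norm\psi^2 .
\]
Together with~\eqref{eq:small} and~\eqref{eq:growth}, these bounds give~\eqref{eq:key}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:data}--\ref{ass:margin} hold. There is a constant $\kappa$, depending only on $h$ and $L$, such that the PI dynamics~\eqref{eq:pi} converges almost globally whenever $\kappa\le k_i\le k_p^2/\kappa$.
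\end{theorem}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:capture}, and apply Lemma~\ref{lem:density} with $\gamma=(1-\vartheta)/2$. A point outside $\Cs$ is of one of two types.

If $\norm h\ge\delta_1$, then~\eqref{eq:key} and Assumption~\ref{ass:margin} give, for large $\kappa$,
\[
\D[U]\ge\gamma\beta\norm h^2-\frac C\kappa(1+\norm h^2)\ge\frac12\gamma\beta\delta_1^2 .
\]
If $\norm h\le\delta_1$ and $\norm\mu>\eta$, then $x\in\mathcal T$ and $\norm j^2\ge\underline m\eta^2$. Hence, for large $\kappa$,
\[
\D[U]\ge\frac{\gamma\beta\kappa}4\underline m\eta^2-\max_{\mathcal T}\norm J_F^2-\frac C\kappa(1+\delta^2)\ge1 .
\]
By Lemma~\ref{lem:volume}, almost every solution meets $\Cs$. Lemmas~\ref{lem:capture} and~\ref{lem:saddle} conclude the proof.
\end{proof}

\begin{remark}
The proof also controls the duration of the transient. By~\eqref{eq:tail}, within any bounded set, the initial conditions that have not met $\Cs$ by time $t$ have measure $O(e^{-ck_pt})$. Here $c$ does not depend on the gains, while the implied constant does.
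\end{remark}

Assumption~\ref{ass:margin} fails when there are many constraints, each acting on few variables. For unit-norm constraints, a correction of the density removes this restriction.

\begin{theorem}\label{th:spheres}
Let $m,p\ge1$, let $x=(x_1,\dots,x_m)$ with $x_l\in\R^p$, and let $h_l(x)=\norm{x_l}^2-1$. Suppose that $\norm{\nabla f(0)}\le L$ and $\norm{\nabla^2f}\le L$ everywhere. There is a constant $\kappa$, depending only on $m$, $p$ and $L$, such that~\eqref{eq:pi} converges almost globally whenever $\kappa\le k_i\le k_p^2/\kappa$.
\end{theorem}

\begin{proof}
Assumption~\ref{ass:data} holds with $\delta=1/2$, and Assumption~\ref{ass:lap} holds with $\beta=2p$ and $\psi=px$. Take $\delta_1=1/4$, $\eta$ from Lemma~\ref{lem:capture}, and $\gamma=1/2$. The blocks of $j$ are $j_l=2\mu_lx_l$, and $\norm J_F^2=4\sum_l(1+h_l)$. Since $s^2-4(1+s)\ge\frac12s^2-12$ for all $s$, inequality~\eqref{eq:key} yields
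\begin{equation}\label{eq:sph1}
\D[U]\ge\sum_l\left(\tfrac12h_l^2+\kappa(1+h_l)\mu_l^2\right)-12m-\frac C\kappa(1+\norm h^2).
\end{equation}

\emph{Step 1: the correction.} Set
\[
K\doteq12m+4,\qquad \sigma\doteq\delta_1/\sqrt m,\qquad M\doteq K/\sigma .
\]
Choose a $C^1$ function $a\ge0$ with compact support in $(-\infty,1/2)$, nondecreasing on $(-\infty,\sigma]$ and nonincreasing on $[\sigma,\infty)$, such that
\[
a'(v)=M(1-v/\sigma)\qquad\text{for }-8M\le v\le\sigma .
\]
Choose also a nonincreasing $C^1$ function $\omega$ on $[0,\infty)$ with $\omega(0)=1$ and $\omega=0$ on $[1/4,\infty)$. Define
\[
G\doteq\frac1\nu\sum_l\left(Mv_l-a(v_l)\,\omega(\mu_l^2)\right).
\]
Since $G$ grows at most linearly, $e^{-U-G}$ is integrable.

Let $F_l$ be the $l$-th block of $F_x$. From $d(\mu_l^2)/d\tau=2j_l^\top F_l+2\nu\mu_lh_l$ we get
\[
-\nabla G^\top F=\sum_l\left(h_l\,b(v_l,\mu_l)+\frac2\nu a(v_l)\omega'(\mu_l^2)\,j_l^\top F_l\right),
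\]
where
\[
b(v,\mu)\doteq-M+a'(v)\omega(\mu^2)+2\mu\,a(v)\omega'(\mu^2)
\]
is bounded. Moreover,
\[
j_l^\top F_l=-\norm{j_l}^2-\varepsilon j_l^\top\nabla_{x_l}f\le\tfrac14\varepsilon^2\norm{\nabla_{x_l}f}^2 .
\]
The product $a\omega'$ is bounded and nonpositive. By~\eqref{eq:small} and~\eqref{eq:growth}, the terms containing $j_l^\top F_l$ add up to at least $-C'(1+\norm h^2)/\kappa$. For large $\kappa$, the sum of this error and the one in~\eqref{eq:sph1} is at most $1+\frac14\norm h^2$ in absolute value. Therefore
\begin{equation}\label{eq:sph2}
\D[U+G]\ge\sum_lP_\kappa(h_l,\mu_l)-12m-1,
\end{equation}
where, for scalars $s\ge-1$ and $\mu\in\R$,
\[
P_\kappa(s,\mu)\doteq P_0(s,\mu)+\kappa(1+s)\mu^2,\qquad P_0(s,\mu)\doteq\tfrac14s^2+s\,b(\mu-s,\mu).
\]

\emph{Step 2: the set $Z\doteq\{(1+s)\mu^2=0\}$.} Write $v=\mu-s$. If $s=-1$, then either $v\ge1/2$ or $|\mu|>1/2$. In both cases $b=-M$, so $P_0\ge M\ge K$.

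If $\mu=0$, then $s=-v$ and $P_0=\frac14v^2+v(M-a'(v))$. Hence
\[
P_0\ge\begin{cases}
M\sigma=K, & v\ge\sigma,\\
Kv^2/\sigma^2, & -8M\le v\le\sigma,\\
\frac14v^2-M|v|\ge K, & v\le-8M .
\end{cases}
\]
Let $\mathcal B\doteq\{|s|<\sigma,\ |\mu|<\eta/\sqrt m\}$. We have shown that $P_0\ge0$ on $Z$ and $P_0\ge K$ on $Z\setminus\mathcal B$.

\emph{Step 3: conclusion.} We claim that, for large $\kappa$,
\begin{equation}\label{eq:sph3}
P_\kappa\ge-1/m\ \text{ everywhere},\qquad P_\kappa\ge K-1\ \text{ outside }\mathcal B .
\end{equation}
Since $b$ is bounded, $P_0\ge K$ for $s$ larger than some $s_0$. For $|\mu|\ge1$, $P_0$ does not depend on $\mu$, and $P_\kappa$ is nondecreasing in $|\mu|$. It is thus enough to consider the rectangle $[-1,s_0]\times[-1,1]$. In it, the sets $\{P_0\le-1/m\}$ and $\{P_0\le K-1\}\setminus\mathcal B$ are compact and, by Step~2, disjoint from $Z$. On them $(1+s)\mu^2$ has a positive lower bound, which proves~\eqref{eq:sph3}.

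Outside $\Cs$, at least one pair $(h_l,\mu_l)$ lies outside $\mathcal B$. Then~\eqref{eq:sph2} and~\eqref{eq:sph3} give $\D[U+G]\ge K-12m-3=1$. We conclude with Lemmas~\ref{lem:volume}, \ref{lem:capture} and~\ref{lem:saddle}.
\end{proof}

\section{Further comments}\label{sec:comments}
The flow~\eqref{eq:pi} is gradient descent-ascent on the augmented Lagrangian, with penalty $k_p$ and dual rate $k_i$. Under their hypotheses, Theorems~\ref{th:main} and~\ref{th:spheres} show that this method needs no penalty update, no safeguard on the multipliers, and no preliminary feasibility phase. The FL law, in contrast, contains $H^{-1}$ and is undefined where the rank drops.

Assumption~\ref{ass:lap} is an equality, and one may suspect that it is an artifact of the proof. The natural weaker condition is that $\norm h^2$ has no infeasible local minimizer. The next result shows that this is not enough.

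\begin{theorem}\label{th:counter}
Let $n=m=1$. Suppose that $h(0)=0$, $h'>0$ on $(-1,1)$, $h'(\pm1)=0$ and $h''(\pm1)\ne0$. Define $\beta_\pm\doteq-h''(\pm1)/h(\pm1)>0$. If $\beta_+\ne\beta_-$, then for all $k_p,k_i,L>0$ there are a smooth $f$ with $|f'|,|f''|\le L$ and a nonempty open set of initial conditions from which $z(t)$ is unbounded and $h(x(t))$ does not tend to zero.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. The trajectories alternate between the two critical points of $h$ and linger at one of them long after it has become repelling, as in the canard phenomenon~\cite{benoit81}.

For instance, let $h(x)=\sin(\pi x/2)$ near $[-1,1]$. Extend it so that $-1/2\le h'<0$ for $|x|>1$ and $h$ is affine for large $|x|$. The conditions on $h$ in Assumptions~\ref{ass:data}--\ref{ass:margin} hold with $\beta=\pi^2/4$, $\delta=0.9$, $\delta_1=0.8$ and $\vartheta=0.6$. An arbitrarily small local change of $h''(1)$ preserves Assumptions~\ref{ass:data} and~\ref{ass:margin}, and creates no infeasible local minimizer of $h^2$. By Theorem~\ref{th:counter}, it destroys the conclusion of Theorem~\ref{th:main}. Thus Assumption~\ref{ass:lap} cannot be replaced by an approximate identity.

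\section{Illustrative Examples}\label{sec:ex}
In this section, the variable is a matrix $X\in\R^{N\times r}$. The objective satisfies the bounds in Assumption~\ref{ass:data}, and the gains satisfy~\eqref{eq:gains} with $\kappa$ large enough. The assumptions on the constraints are verified in Appendix~\ref{app:suff}.

\subsubsection*{Orthogonality constraints}
Let $B\succ0$, and let $h(X)=X^\top BX-I$, with values in the space of symmetric matrices. The PI dynamics reads
\begin{equation}\label{eq:stiefel}
\dot X=-\nabla f(X)-2BX\left(k_p(X^\top BX-I)+k_iz\right),\qquad \dot z=X^\top BX-I .
\end{equation}
Theorem~\ref{th:main} and Proposition~\ref{prop:gram} give the following.

\begin{corollary}\label{cor:stiefel}
If $\tr B/\norm B>(r+1)(r+\sqrt r)$, then~\eqref{eq:stiefel} converges almost globally. For $B=I$, the condition is $N>(r+1)(r+\sqrt r)$.
\end{corollary}

For $B=I$, every other size $N\ge r$, including the orthogonal group, reduces to this case by adding rows.

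\begin{corollary}\label{cor:pad}
Let $r\le N<N'$ with $N'>(r+1)(r+\sqrt r)$. Split $X\in\R^{N'\times r}$ into its first $N$ rows $X_1$ and the remaining rows $X_2$, and fix $M>L$. The PI dynamics for
\[
\min\ f(X_1)+\tfrac M2\norm{X_2}_F^2\qquad\text{s.t.}\quad X^\top X=I
\]
converges almost globally. Every second-order pair $(X,\Lambda)$ of this problem has $X_2=0$, and $(X_1,\Lambda)$ is a second-order pair for minimizing $f$ subject to $X_1^\top X_1=I$.
\end{corollary}

\begin{proof}
The first claim is Corollary~\ref{cor:stiefel}. Suppose that $X_2\neq0$. Stationarity gives $X_2(MI+2\Lambda)=0$, so $2\Lambda c=-Mc$ for some unit vector $c$. There is a vector $u=(u_1,u_2)$ with $X^\top u=0$ and $u_1\ne0$. Otherwise, the $r$-dimensional column space of $X$ would contain $\R^N\times\{0\}$, which forces $X_2=0$.

The direction $uc^\top$ is tangent to the constraint. On it, the quadratic form of $\mathcal H$ is at most
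\[
L\norm{u_1}^2+M\norm{u_2}^2-M\norm u^2=(L-M)\norm{u_1}^2<0,
\]
a contradiction. Hence $X_2=0$. Restricting the optimality conditions to directions whose added rows vanish proves the last claim.
\end{proof}

\subsubsection*{Semidefinite programs}
Given symmetric $r\times r$ matrices $Q,A_1,\dots,A_m$, consider
\begin{equation}\label{eq:sdp}
\min_{S\in\mathcal F}\ \tr(QS),\qquad \mathcal F\doteq\{S\succeq0:\ \tr(A_lS)=\tr A_l,\ l=1,\dots,m\}.
\end{equation}
Any semidefinite program with a known positive definite feasible point takes this form after a congruence. We call $\mathcal F$ \emph{regular} if it is bounded and $SA_1,\dots,SA_m$ are linearly independent for every $S\in\mathcal F$. Following~\cite{bm03}, we substitute $S=X^\top X$ and apply~\eqref{eq:pi} to the resulting non-convex problem.

\begin{corollary}\label{cor:sdp}
Let $\mathcal F$ be regular. There is $N_1$, depending only on $A_1,\dots,A_m$, such that the following holds for every $N>N_1$ and every $Q$. From almost every initial condition, $X(t)^\top X(t)$ converges to a global minimizer of~\eqref{eq:sdp}.
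\end{corollary}

\begin{proof}
Take $N_1=\max\{N_0,r\}$, with $N_0$ from Proposition~\ref{prop:gram}. By Theorem~\ref{th:main}, almost every solution converges to a second-order pair $(X,\lambda)$. Let $S\doteq X^\top X$ and $R\doteq Q+\sum_l\lambda_lA_l$. Stationarity gives $XR=0$.

Since $N>r$, there is a unit vector $u$ with $X^\top u=0$. Every direction $uc^\top$ is tangent, so $c^\top Rc\ge0$ for all $c$. For any $S'\in\mathcal F$, it follows that $\tr(Q(S'-S))=\tr(RS')\ge0$.
\end{proof}

The Max-Cut relaxation is the case $m=r$ and $\mathcal F=\{S\succeq0:\operatorname{diag}S=\mathbf 1\}$. Here the columns of $X$ are constrained to have unit norm, and a low-rank factor suffices.

\begin{result}[\cite{bvb16}]\label{res:bvb}
If $N(N+1)/2>r$, then, for almost every $Q$, every second-order pair of the factorized Max-Cut problem yields a global minimizer $X^\top X$ of~\eqref{eq:sdp}.
\end{result}

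Combining this with Theorem~\ref{th:spheres} gives the following.

\begin{corollary}\label{cor:maxcut}
For the Max-Cut relaxation, let $N(N+1)/2>r$. For almost every $Q$ and almost every initial condition, $X(t)^\top X(t)$ converges to a global minimizer of~\eqref{eq:sdp}.
\end{corollary}

\section{Conclusion}\label{sec:con}
We proved that the PI Lagrangian flow with suitable fixed gains converges from almost every initial condition on a class of compact constraint manifolds, for all $C^2$ objectives with Lipschitz gradient. The class contains products of spheres of equal dimension, tall Stiefel manifolds, and overparametrized factorizations of regular semidefinite programs in which the identity is feasible. The global rank condition of earlier work is replaced by an identity on the Laplacian of the constraints and a bound on their Jacobian, and the identity cannot be omitted. We have not optimized the constant $\kappa$. It remains open whether the added rows in Corollary~\ref{cor:pad} are needed, and whether the volume argument extends to discrete time.

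\begin{thebibliography}{99}\small
\bibitem{bm03} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol. 95, 2003.
\bibitem{bvb16} N. Boumal, V. Voroninski, and A. S. Bandeira, ``The non-convex Burer--Monteiro approach works on smooth semidefinite programs,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2016.
\bibitem{ahu58} K. J. Arrow, L. Hurwicz, and H. Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford Univ. Press, 1958.
\bibitem{qu19} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol. 3, 2019.
\bibitem{cmo} V. Cerone, S. M. Fosson, S. Pirrera, and D. Regruto, ``A new framework for constrained optimization via feedback control of Lagrange multipliers,'' arXiv:2403.12738.
\bibitem{platt87} J. C. Platt and A. H. Barr, ``Constrained differential optimization,'' in \emph{Neural Inf. Process. Syst.}, 1987.
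\bibitem{ramirez25} J. Ramirez and S. Lacoste-Julien, ``Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise,'' arXiv:2509.22500.
\bibitem{centorrino26} V. Centorrino, R. Hoteit, E. C. Balta, and J. Lygeros, ``A unified control-theoretic framework for saddle-point dynamics in constrained optimization,'' arXiv:2604.09252.
\bibitem{zhang25} R. Zhang, A. Raghunathan, J. Shamma, and N. Li, ``Constrained optimization from a control perspective via feedback linearization,'' arXiv:2503.12665.
\bibitem{source} S. Pirrera, F. Ripa, D. Astolfi, V. Cerone, S. M. Fosson, and D. Regruto, ``Global convergence of control-based Lagrangian flows for non-convex optimization,'' \emph{IEEE Control Syst. Lett.}, 2026. Extended version: arXiv:2605.22486.
\bibitem{xie21} Y. Xie and S. J. Wright, ``Complexity of proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints,'' arXiv:1908.00131.
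\bibitem{necoara23} L. El Bourkhissi and I. Necoara, ``Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints,'' arXiv:2301.08345.
\bibitem{goyens22} F. Goyens, A. Eftekhari, and N. Boumal, ``Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian,'' arXiv:2204.01448.
\bibitem{liu26} B. Liu, K. Deng, Z. Wang, and Z. Wen, ``A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates,'' arXiv:2608.19847.
\bibitem{ablin22} P. Ablin and G. Peyr\'e, ``Fast and accurate optimization on the orthogonal manifold without retraction,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{gao22} B. Gao, S. Vary, P. Ablin, and P.-A. Absil, ``Optimization flows landing on the Stiefel manifold,'' \emph{IFAC-PapersOnLine}, vol. 55, 2022.
\bibitem{rantzer01} A. Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Syst. Control Lett.}, vol. 42, 2001.
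\bibitem{hoover85} W. G. Hoover, ``Canonical dynamics: equilibrium phase-space distributions,'' \emph{Phys. Rev. A}, vol. 31, 1985.
\bibitem{braga05} C. Braga and K. P. Travis, ``A configurational temperature Nos\'e--Hoover thermostat,'' \emph{J. Chem. Phys.}, vol. 123, 2005.
\bibitem{bcr26} N. Boumal, C. Criscitiello, and Q. Rebjock, ``Smooth, globally Polyak--{\L}ojasiewicz functions are nonlinear least-squares,'' arXiv:2604.07972.
\bibitem{fletcher70} R. Fletcher, ``A class of methods for nonlinear programming with termination and convergence properties,'' in \emph{Integer and Nonlinear Programming}. North-Holland, 1970.
\bibitem{dipillo79} G. Di Pillo and L. Grippo, ``A new class of augmented Lagrangians in nonlinear programming,'' \emph{SIAM J. Control Optim.}, vol. 17, 1979.
\bibitem{loj63} S. {\L}ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. CNRS, 1963.
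\bibitem{lee19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol. 176, 2019.
\bibitem{shub87} M. Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{benoit81} E. Beno\^it, J.-L. Callot, F. Diener, and M. Diener, ``Chasse au canard,'' \emph{Collect. Math.}, vol. 32, 1981.
\bibitem{milnor65} J. Milnor, \emph{Lectures on the h-Cobordism Theorem}. Princeton Univ. Press, 1965.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:counter}}\label{app:counter}
Replacing $h(x)$ by $-h(-x)$ if necessary, we may assume that $\beta_->\beta_+$. Let $\chi\ge0$ be smooth and supported in $[1/2,2]$, with $\chi(1)=1$. Define $f$ by
\[
-\varepsilon f'(x)=w(x)\doteq a_+\chi(x)+a_-\chi(-x).
\]
The bounds on $f$ hold when $a_\pm>0$ are small. System~\eqref{eq:scaled} becomes
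\[
\frac{dx}{d\tau}=w-h'\,(h+v),\qquad \frac{dv}{d\tau}=\nu h .
\]
The axis $x=0$ is crossed transversally at every $v\neq0$, with velocity $-h'(0)v$. In the strip $\Sigma_\pm\doteq\{0<\pm x<1\}$, only the parameter $a=a_\pm$ matters. With $\xi\doteq1-|x|$, the orbits in either strip are graphs over $v$ that satisfy
\begin{equation}\label{eq:graph}
\frac{d\xi}{dv}=\frac{h'\,(h+v)-w}{\nu|h|}.
\end{equation}
Let $M_0\doteq1+\max_{[-1,1]}|h|$. Note that $h'\ge c\,\xi$ on $[-1,1]$ for some $c>0$.

\emph{Step 1: reference arcs.} Fix $M\ge M_0$. For $a=0$, the line $\xi=0$ is invariant. The orbit through $(\xi,v)=(\xi_0,0)$, with $\xi_0>0$ small, therefore has $0<\xi<1/2$ for $|v|\le M$. For $|v|\ge M$, \eqref{eq:graph} gives $d\xi/d|v|\ge c'\xi$, so this orbit reaches the axis at both ends. By transversality, the same properties hold for all small $a>0$. We call this piece of orbit a reference arc.

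\emph{Step 2: transition maps.} Fix a small $a>0$ and a large $W$. Follow the orbit through $(x,v)=(0,W)$ into $\Sigma_\pm$, in the direction of decreasing $v$. This is forward in time in $\Sigma_-$ and backward in time in $\Sigma_+$.

The orbit cannot cross the reference arc. It cannot reach $\xi=0$, where $d\xi/dv<0$, and the crossing direction prevents it from returning to the axis while $v>0$. For $v\le-M_0$, \eqref{eq:graph} bounds $d\xi/dv$ above by a negative constant, because $h'+w$ is positive on the closed strip. The orbit thus returns to the axis at a point $v=-T_\pm(W)$.

The function $T_\pm$ is smooth in $(W,a)$, and it is increasing and bounded in $W$. Let $T_\pm^\infty(a)$ be its limit as $W\to\infty$. Since $M$ is arbitrary in Step~1, $T_\pm^\infty(a)\to\infty$ as $a\to0$.

The passage takes time $O(W)$. Indeed, $|dv/d\tau|$ is bounded below where $|x|\ge1/2$. Where $|x|\le1/2$, we have $|v|\ge M_0$ and $w=0$. There $|dx/d\tau|$ is bounded below and its sign is opposite to that of $v$, so this region is crossed only twice.

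\emph{Step 3: asymptotics.} The function $\psi_\pm\doteq(h''+\beta_\pm h)/h'$ extends continuously to $0\le\pm x\le1$. On $\Sigma_\pm$,
\[
\dive F=\beta_\pm hv+\psi_\pm\frac{dx}{d\tau}+\left(w'-h'^2+\beta_\pm h^2-\psi_\pm w\right).
\]
We integrate this over the passage, forward in time. The first term gives $\pm\beta_\pm(W^2-T_\pm^2)/(2\nu)$. The second gives zero, because $x$ starts and ends at $0$. The third is bounded and gives $O(W)$. Liouville's formula for planar transition maps then yields
\[
T_\pm'(W)=\frac W{T_\pm(W)}\exp\Big(\mp\int\dive F\,d\tau\Big)=\exp\Big(-\frac{\beta_\pm W^2}{2\nu}+O(W)\Big).
\]
Integrating from $W$ to infinity, we obtain
\begin{equation}\label{eq:asym}
T_\pm^\infty(a)-T_\pm(W)=\exp\Big(-\frac{\beta_\pm W^2}{2\nu}+O(W)\Big).
\end{equation}
All these estimates are locally uniform in $a>0$. Hence $T_\pm^\infty$ is continuous.

\emph{Step 4: conclusion.} By the intermediate value theorem, there are arbitrarily small $a_\pm>0$ with $T_+^\infty(a_+)=T_-^\infty(a_-)$. Since $\beta_->\beta_+$, \eqref{eq:asym} gives
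\[
T_+(W+1)<T_-(W)<T_+^\infty(a_+)
\]
for all $W$ larger than some $W_1$. Thus $T_-(W)=T_+(\widetilde W)$ for some $\widetilde W>W+1$.

The solution from $(0,W)$ therefore crosses $\Sigma_-$, then $\Sigma_+$, and returns to the axis at $(0,\widetilde W)$. By iteration, $v$ is unbounded, and $x$ visits $[1/2,1]$ at arbitrarily large times. By transversality, the orbits through $\{0\}\times(W_1,\infty)$ fill an open set. \qed

\section{Sufficient conditions for Assumptions 1, 2, and 3}\label{app:suff}

\begin{proposition}[Constraints on a Gram matrix]\label{prop:gram}
Let the set $\mathcal F$ in~\eqref{eq:sdp} be regular. Let $B\in\R^{N\times N}$ be symmetric positive definite, and let
\[
h_l(X)=\tr\big(A_l(X^\top BX-I)\big),\qquad X\in\R^{N\times r}.
\]
There is $N_0$, depending only on $A_1,\dots,A_m$, such that $h$ satisfies the conditions in Assumptions~\ref{ass:data}--\ref{ass:margin} whenever $\tr B/\norm B>N_0$. If the $A_l$ form an orthonormal basis of the symmetric matrices, one can take $N_0=(r+1)(r+\sqrt r)$.
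\end{proposition}

\begin{proof}
Write $S=X^\top BX$. Since $\mathcal F$ is bounded and nonempty, no nonzero positive semidefinite matrix is orthogonal to all the $A_l$. Hence $\tr S\le c(1+\norm h)$, with $c$ depending only on the $A_l$. This gives the growth condition in Assumption~\ref{ass:data}.

By compactness, there is $\delta>0$, depending only on the $A_l$, such that the matrices $SA_l$ are linearly independent whenever $\norm h\le\delta$. The gradients $\nabla h_l=2BXA_l$ are then independent too.

Next,
\[
\Delta h_l=2\tr B\,\tr A_l,\qquad \tr(X^\top\nabla h_l)=2(h_l+\tr A_l).
\]
Thus Assumption~\ref{ass:lap} holds with $\beta=2\tr B$ and $\psi=(\tr B)X$. Finally,
\begin{equation}\label{eq:ratio}
\frac{\norm J_F^2}{\beta\norm h^2}\le\frac{\norm B}{\tr B}\cdot\frac{2\tr\big(S\sum_lA_l^2\big)}{\norm h^2}.
\end{equation}
For $\norm h\ge\delta_1\doteq\delta/2$, the last factor is bounded by a constant $N_0$ that depends only on the $A_l$. This proves Assumption~\ref{ass:margin}.

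For an orthonormal basis, $\sum_lA_l^2=\frac{r+1}2I$ and $\tr S\le r+\sqrt r\norm h$. Moreover, $S\succ0$ whenever $\norm h<1$, so any $\delta<1$ is admissible. The last factor in~\eqref{eq:ratio} is at most $(r+1)(r+\sqrt r\norm h)/\norm h^2$. This bound decreases in $\norm h$ and equals $(r+1)(r+\sqrt r)$ at $\norm h=1$. It suffices to take $\delta_1<\delta<1$ close to $1$.
\end{proof}

The assumptions are not limited to quadratic constraints. In contrast with Proposition~\ref{prop:top}, they allow connected hypersurfaces of any topology.

\begin{proposition}[Hypersurfaces]
Let $n\ge2$. Every compact connected smooth hypersurface $\Omega\subset\R^n$ without boundary is the zero set of a smooth function $h$ that satisfies the conditions in Assumptions~\ref{ass:data}--\ref{ass:margin}.
\end{proposition}

\begin{proof}
Choose a Morse function $h$ that is negative inside $\Omega$, positive outside, regular on $\Omega$, and equal to $\norm x$ for large $\norm x$. On a connected cobordism with nonempty lower boundary, the critical points of index zero can be cancelled~\cite[Theorem 8.1]{milnor65}. Applying this to $h$ outside $\Omega$ and to $-h$ inside, we may assume that $h$ has no positive local minimum and no negative local maximum.

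At each of the finitely many critical points $q$, the Hessian then has an eigenvalue of sign opposite to $h(q)$. Compose $h$ with a diffeomorphism supported near $q$ that fixes $q$ and stretches the corresponding eigenvector. In this way we obtain $\Delta h(q)/h(q)<0$.

Fix $0<\delta_1<\delta<\min_q|h(q)|$. Let $\Gamma\doteq\sup\norm{\nabla h}$ and $\beta\doteq2\Gamma^2/\delta_1^2$. For each $q$, let $\Theta$ be a diffeomorphism supported in the unit ball, with $\Theta(0)=0$ and differential $sI$ at the origin, where $s^2=-\beta h(q)/\Delta h(q)$ and $s>0$. Compose $h$ with
\[
x\mapsto q+\rho\,\Theta\big((x-q)/\rho\big).
\]
The gradient of the new function is $O(\rho)$ in the ball of radius $\rho$ around $q$. For small $\rho$, the bound $\norm{\nabla h}\le\Gamma$ is thus preserved, and Assumption~\ref{ass:margin} holds with $\vartheta=1/2$.

Now $\Delta h+\beta h$ vanishes at every critical point. These points are nondegenerate, so
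\[
\psi\doteq(\Delta h+\beta h)\,\nabla h/\norm{\nabla h}^2
\]
is bounded near them; we set $\psi(q)=0$. Since $\psi=O(\norm x)$ at infinity, Assumption~\ref{ass:lap} holds. The conditions on $h$ in Assumption~\ref{ass:data} hold by construction.
\end{proof}

\end{document}
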